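# Lasso with Latents at Every Time Budget: Certified Rescaling and a Time–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated covariates can ruin the Lasso. Kelner, Koehler, Meka and Rohatgi showed that a data-driven rescaling repairs it when the covariance is $(\alpha,h)$-rescalable, for instance when the correlations come from $h$ latent variables. For a $k$-sparse signal in dimension $n$, their algorithm uses $m=O((\alpha k^2+h)\log n)$ samples and has prediction error $O(\sigma^2(\alpha k^2+h)\log n/m)$.

We improve this theorem under the same hypothesis. For every $1\le\ell\le k$, an algorithm whose running time scales as $n^{O(\ell)}$ needs only $O((\alpha k^2/\ell+h)\log n)$ samples and has error $O(\sigma^2(\sqrt\alpha\,k\log n+h)/m)$. For latent variable models we refine this tradeoff and give a matching low-degree lower bound. For latent variable models and for spectra with outliers, the number of arithmetic operations is also independent of the condition number, which answers a question of Kelner et al. The main idea is to find the scaling together with a convex certificate that it is good.

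## 1 Introduction

We study sparse linear regression with Gaussian covariates of unknown covariance.

**Definition 1.1.** Let $\Sigma\succeq0$ be an $n\times n$ matrix, let $w^\star\in\mathbb R^n$ be $k$-sparse, and let $\sigma\ge0$. A sample consists of $X\sim N(0,\Sigma)$ and the response $\langle X,w^\star\rangle$ plus independent $N(0,\sigma^2)$ noise. The *prediction error* of $\hat w$ is $\|\hat w-w^\star\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

Exhaustive search over supports takes time $n^{O(k)}$ and succeeds with $O(k\log n)$ samples for every $\Sigma$. Kelner, Koehler, Meka and Rohatgi [KKMR24] found a class of arbitrarily ill-conditioned covariances on which $O(k^2\log n)$ samples suffice in polynomial time. They also gave evidence that the exponent 2 is necessary.

Their result leaves three questions. What can be done with between $k\log n$ and $k^2\log n$ samples? Must the factor $k^2$ also appear in the error? Must the running time depend on the condition number? We address all three.

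### 1.1 Upper bounds

The following two settings, and the definition that unifies them, are taken from [KKMR24].

**Setting 1 (latent variables).** $\Sigma=D+L$, where $D\succ0$ is diagonal and $L\succeq0$ has rank at most $h$.

**Setting 2 (outlier eigenvalues).** The eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ of $\Sigma$ satisfy $\lambda_{n-q}/\lambda_{q+1}\le\kappa$, where $1\le q<n/2$.

**Definition 1.2.** $\Sigma$ is *$(\alpha,h)$-rescalable at sparsity $k$* if there are a diagonal $D\succ0$ and a matrix $L\succeq0$ of rank at most $h$ such that $M=D^{-1/2}\Sigma D^{-1/2}$ satisfies
$$M\preceq\alpha I+L,\qquad x^\top Mx\ge\|x\|_2^2\quad\text{whenever }\|x\|_1\le32k\|x\|_\infty .$$

Throughout, $n\ge2$, $1\le\ell\le k\le n$, $h\ge1$, $\alpha\ge1$ and $0<\delta<1/2$. We put $\Lambda=\lceil\log(n/\delta)\rceil$, and $C$ denotes a sufficiently large absolute constant. Running time counts exact real operations ($+,-,\times,\div$, square roots and comparisons), including all those spent on convex optimization.

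**Theorem 1.3.** *Let $\Sigma$ be $(\alpha,h)$-rescalable at sparsity $k$, and suppose that*
$$m\ge C\left(\frac{\alpha k^2}{\ell}+h\right)\Lambda .$$
*Given $m$ independent samples and $\alpha,h,k,\ell,\delta$, with probability at least $1-\delta$ the algorithm* CertifiedLasso *returns $\hat w$ with*
$$\|\hat w-w^\star\|_\Sigma^2\le C\sigma^2\,\frac{\sqrt\alpha\,k\Lambda+h}{m}\tag{1}$$
*after $\mathrm{poly}(n^\ell,m)\cdot\log(2\max_j\Sigma_{jj}/D_{jj})$ operations. If $\Sigma$ is $(\alpha,h)$-rescalable at sparsity $\max(k,h)$, a variant achieves the same guarantee in $\mathrm{poly}(n^\ell,m)$ operations.*

Theorem 1.4 of [KKMR24] needs $m\gtrsim(\alpha k^2+h)\Lambda$ and gives error $O(\sigma^2(\alpha k^2+h)\Lambda/m)$. So already at $\ell=1$, the coefficient $\alpha k^2$ in the error is replaced by its square root. Larger $\ell$ reduces the sample size and keeps the same error bound. Our algorithm also does not need to know $\sigma$.

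In Setting 1, the cost of limited computation is governed by the smaller of $k$ and $h$.

**Theorem 1.4.** *In Setting 1, suppose that*
$$m\ge C\left(k+h+\frac{\min(k,h)^2}{\ell}\right)\Lambda .$$
*With probability at least $1-\delta$,* CertifiedLasso *attains error $C\sigma^2(k\Lambda+h)/m$ in $\mathrm{poly}(n^\ell,m)$ operations.*

For Setting 2, Corollary 1.6 of [KKMR24] uses $O((\kappa k^4+k^2q)\Lambda)$ samples, and its running time grows with $\log(\lambda_n/\lambda_1)$. Section 3.1 of that paper asks whether this dependence can be removed. The case $\ell=1$ of the next theorem removes it, with fewer samples.

**Theorem 1.5.** *In Setting 2, suppose that $m\ge C(\kappa k^2/\ell+k\ell q)\Lambda$. A randomized algorithm, given $\kappa,q,k,\ell,\delta$, uses $\mathrm{poly}(n^\ell,m)$ operations and with probability at least $1-\delta$ attains error $C\sigma^2(\sqrt\kappa\,k\Lambda+k\ell q)/m$.*

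### 1.2 Lower bounds

Let $r=\min(k,h)$. By a reduction of [KKMR24], regression in Setting 1 solves the following testing problem for $\beta$ near $-1$. Under $\mathbb Q$ we see $m$ samples from $N(0,I_n)$. Under $\mathbb P$ we see $m$ samples from $N(0,I_n+\beta ww^\top)$, where $w$ is uniform among vectors with exactly $r$ nonzero entries, each $\pm1/\sqrt r$. Let $\mathsf L^{\le\Delta}$ be the projection of $d\mathbb P/d\mathbb Q$ in $L^2(\mathbb Q)$ onto polynomials of degree at most $\Delta$.

**Theorem 1.6.** *If $|\beta|<1$, $r^2<n$ and $\Delta\max(m,\Delta)\le r^2\log^2(n/r^2)$, then $\|\mathsf L^{\le\Delta}\|^2\le3$.*

For $k\le n^{1/3}$ and $\ell\le r/3$, polynomials of degree $\ell\log n$ therefore need $\Omega(r^2\log n/\ell)$ samples. Take this degree as the proxy for time $n^{O(\ell)}$, and include the information-theoretic bound $\Omega(k\log n)$ [RWY11]. Then the sample size in Theorem 1.4 is optimal up to constants whenever $k\le n^{1/3}$ and $h=O(k^2/\ell)$.

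The passage from degree to running time is conjectural, and we do not claim that the dependence on $\alpha$ is optimal. The upper bounds rely on no conjecture.

### 1.3 Outline

Section 2 describes the algorithm, and Section 3 discusses earlier work. Section 4 proves Theorems 1.3 and 1.4. Sections 5 and 6 prove Theorems 1.5 and 1.6. Appendix A contains two technical lemmas.

## 2 Proof overview

Divide the design matrix and the responses by $\sqrt m$, so that
$$y=Aw^\star+\xi,\qquad \xi\sim N(0,\sigma^2I_m/m).$$
The columns of $A$ are $A_1,\dots,A_n$, and $\|\cdot\|$ is the Euclidean norm. For weights $g\in\mathbb R^n_{\ge0}$, write $|v|_g=\sum_jg_j|v_j|$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. Set
$$s=\Big\lfloor\frac m{128\Lambda}\Big\rfloor,\qquad \tau=\sqrt{\frac\Lambda m},\qquad \lambda=512\sqrt\alpha\,\tau,\qquad \mu_t=8\sqrt{\frac{\alpha t}s}+\frac t{31k}.$$

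### 2.1 Upper bounds

Weighted $\ell_1$ regression works if no $O(k)$ coordinates carry much of the weight of an approximate kernel vector. By averaging, it is enough to have
$$|v_T|_g\le O(\sqrt\ell)\,\|Av\|+\frac{\ell}{8k}|v|_g\qquad\text{for all $v$ and all }|T|\le\ell.\tag{2}$$
The unknown weights $d_j=\sqrt{D_{jj}}$ satisfy (2) at the sample size of Theorem 1.3, and (2) involves only $n^{O(\ell)}$ sets.

The difficulty is to find weights that satisfy (2) and are still large enough to prevent overfitting. The algorithm of [KKMR24] achieves the latter by maintaining $g\gtrsim d$ for every valid $D$. For large $\ell$, that invariant is incompatible with (2).

**Example 2.1.** Let $\Sigma=I-(1-1/k)ww^\top$, where $w$ is a unit vector with $k$ equal nonzero entries. Each coordinate of its support has $D_{jj}=1/4$ in some witness of $(2,k)$-rescalability: use $1/(4k)$ on the rest of the support and $1/2$ elsewhere. But (2) with $v=w$ forces the average of $g_j$ over the support to be $O(1/\sqrt\ell)$.

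**Algorithm description.** Instead of comparing $g$ with $d$, we ask for direct evidence that $g$ is large enough. Every column $A_j$ should lie within $O(\sqrt\alpha\,g_j)$ of a common low-dimensional subspace. This requirement has a convex relaxation, which we combine with the dual form of (2).

Let $\mathcal S$ be the set of $u\in\{0,\pm1\}^n$ whose support size $|u|$ is between $1$ and $\ell$. It has at most $(3n)^\ell$ elements.

**Definition 2.2.** A *$c$-certificate* consists of $g\in\mathbb R_{\ge0}^n$, $W\in\mathbb R^{m\times m}$ and vectors $b_u\in\mathbb R^m$ such that, for all $j\in[n]$ and $u\in\mathcal S$,
$$\|W\|_F\le c\sqrt{2h},\qquad\|(I-W)A_j\|\le2c\sqrt\alpha\,g_j,\tag{C1}$$
$$\|b_u\|\le2c\sqrt{|u|},\qquad|g_ju_j-\langle b_u,A_j\rangle|\le c\,\mu_{|u|}\,g_j.\tag{C2}$$

These constraints are jointly convex in $(g,W,b)$. Given a certificate and a set $R\subseteq[n]$, define
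$$\Psi(z)=\max_{u\in\mathcal S}|\langle b_u,z\rangle|,\qquad F_R(w)=\|y-Aw\|+\lambda|w_{R^c}|_g+\frac{4k\lambda}\ell\Psi(y-Aw).$$

> **FindCertificate**$(A)$
> 1. Set $\bar d_j=3\|A_j\|$ for all $j$, and $B=\emptyset$.
> 2. Run the subroutine of Lemma 4.7 on $(\bar d,B)$. If it returns a 2-certificate, output it. Otherwise it returns an index $i\notin B$; halve $\bar d_i$.
> 3. *(Pooled variant only.)* Add $i$ to $B$. If now $|B|=h+1$, set $\bar d_j\leftarrow\min\{\bar d_j,\ 3\,\mathrm{dist}(A_j,\mathrm{span}\,A_{B\setminus j})\}$ for all $j\in B$, and then empty $B$.
> 4. Return to step 2.
>
> **CertifiedLasso**$(A,y)$
> 1. If $h\ge n$, output a least squares solution. Otherwise run FindCertificate$(A)$ and set $R_0=\emptyset$.
> 2. For $t=0,\dots,k$, compute $w^{(t)}$ with $F_{R_t}(w^{(t)})\le(1+\frac1{8km})\min F_{R_t}$. If $t<k$, form $R_{t+1}$ by adding an index $i\notin R_t$ that maximizes $g_i|w_i^{(t)}|$.
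> 3. Output $w^{(k)}$.

**Why the algorithm succeeds.** Condition (C1) implies a generalization bound for all weights at once, so $g$ may depend arbitrarily on $A$. The term $\Psi$ keeps the weighted $\ell_1$ error at about $\sigma k\tau$. Multiplying by the noise level $\sigma\sqrt\alpha\,\tau$ gives the main term of (1).

The sets $B$ and $R$ remove all scales from the running time. Among any $h+1$ covariates, some combination cancels the latent part. Step 3 therefore brings one weight close to its true value, however far away it started. The set $R$ similarly removes the penalty from very large coefficients, after which modest relative accuracy suffices.

### 2.2 Lower bounds

The squared low-degree norm is a truncated power series in the overlap of two independent spikes. We bound the whole series by one exponential, and then use the generating function for the size of the intersection of the two supports.

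## 3 Related work

### 3.1 Algorithms

The closest work is [KKMR24]. From it we take rescalability and the idea of repeatedly halving upper bounds on the weights. Setting 2 was introduced in [KKMR23], for known $\Sigma$.

For fixed weights, (C2) is the dual description of the null space property due to Juditsky and Nemirovski [JN11a], who also optimize column scalings by convex programming. Penalties such as $\Psi$ come from their contrast-based estimators [JN11b]. The unsquared loss is that of the square-root Lasso [BCW11].

Checking small subsets to trade time for sparsity was used to certify restricted isometries [KZ14] and null space conditions [CX13], and for positively spiked sparse PCA [DKWB19]. The certification algorithms test a given matrix. Our design may fail their tests, so it has to be repaired in a way that generalizes to fresh samples. This is the role of (C1).

Several other tools are borrowed:

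- Lemma 4.5 combines maximum-volume column selection [GT01] with Maurey's sampling argument, as in Oliveira's transfer principle [Oli13].
- The "solve or halve a bound" scheme follows Chubanov [Chu15].
- Identifying one large coordinate per round is in the spirit of Tardos [Tar86].
- The leverage score calculation in Section 5 is from [CLM+15].

### 3.2 Lower bounds

The reduction from negatively spiked sparse PCA is due independently to [KKMR24] and [BDT24]. The low-degree bound of [KKMR24] covers $m\Delta=O(r^2)$, and [DKWB21] proves a similar bound for fixed $\beta$. Theorem 1.6 gains the factor $\log^2(n/r^2)$ needed to match our algorithm. A threshold of this form is known for positive spikes [dKNS20].

For general designs there is hardness evidence from lattice problems [GVV24]. There is also a conditional barrier, linear in the condition number, on the sparsity of the output [LMW26]. It does not apply to our estimator, whose output need not be sparse.

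## 4 The certified Lasso

We work under a weaker assumption than rescalability, which will also cover Setting 2.

**Definition 4.1.** Weights $d\in\mathbb R^n_{>0}$ are *$p$-admissible* for $\Sigma$ if the following hold.

- **(A1)** $\Sigma=\Sigma'+\Sigma''$ with $\Sigma',\Sigma''\succeq0$, $\operatorname{rank}\Sigma'\le h$, and $\Sigma''_{jj}\le\alpha d_j^2$ for all $j$.
- **(A2)** For all $v\in\mathbb R^n$ and all sets with $|T|\le\ell$ and $|B|\le p$,
$$|v_T|_d\le\sqrt{|T|}\,\|v\|_\Sigma+\frac{|T|}{31k}|v_{B^c}|_d .$$

**Lemma 4.2.** *If $\Sigma$ is $(\alpha,h)$-rescalable at sparsity $\max(k,p)$, then $d_j=\sqrt{D_{jj}}$ is $p$-admissible.*

*Proof.* The matrix $D^{-1/2}\Sigma D^{-1/2}$ has at most $h$ eigenvalues above $\alpha$. Splitting its spectral decomposition at $\alpha$ gives (A1).

For (A2), let $x=D^{1/2}v$. If $\|x\|_1\le32\max(k,p)\|x\|_\infty$, then $\|x_T\|_1\le\sqrt{|T|}\,\|x\|\le\sqrt{|T|}\,\|v\|_\Sigma$. Otherwise $\|x_{B^c}\|_1\ge31k\|x\|_\infty$, so $\|x_T\|_1\le\frac{|T|}{31k}\|x_{B^c}\|_1$. ∎

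**Theorem 4.3.** *Let $d$ be $0$-admissible for $\Sigma$. Assume one of the following:*

- **(I)** $m\ge C(\alpha k^2/\ell+h)\Lambda$.
- **(II)** *Setting 1 holds with $h\le k$, $\alpha=1$, $d_j=\sqrt{D_{jj}}$, and $m\ge C(k+h^2/\ell)\Lambda$.*

*With probability at least $1-\delta$,* CertifiedLasso *satisfies (1) and uses $\mathrm{poly}(n^\ell,m)\log(2\max_j\Sigma_{jj}/d_j^2)$ operations. If $d$ is $h$-admissible, the pooled variant satisfies the same guarantee without the logarithmic factor.*

We assume these hypotheses for the rest of the section. In both cases $s/(\alpha k+h)$ exceeds any desired constant once $C$ is large. In particular,
$$s\ge64h,\qquad s\ge \frac m{256\Lambda},\qquad\mu_1\le\dots\le\mu_\ell\le1,\qquad\alpha,k,h\le m.$$

### 4.1 The good event and a generalization bound

**Lemma 4.4.** *With probability at least $1-\delta/2$, both of the following hold.*

- **(E1)** $\frac12\|v\|_\Sigma\le\|Av\|\le2\|v\|_\Sigma$ *for every $2s$-sparse $v$.*
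- **(E2)** *Some subspace $U_0\subseteq\mathbb R^m$ of dimension at most $h$ satisfies $\mathrm{dist}(A_j,U_0)\le2\sqrt\alpha\,d_j$ for all $j$.*

*Proof.* A standard Gaussian matrix with $m$ rows and at most $2s$ columns has all singular values within $\sqrt{2s}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. Take $t=\sqrt m/4$ and apply this, after whitening, to each of at most $n^{2s}\le e^{m/64}$ supports. Thus (E1) fails with probability at most $2e^{-m/64}$.

By (A1), we can realize $A=A'+A''$ with independent Gaussian rows of covariances $\Sigma'/m$ and $\Sigma''/m$. Let $U_0$ be the column span of $A'$. Then $\mathrm{dist}(A_j,U_0)\le\|A''_j\|\le2\sqrt\alpha\,d_j$ for all $j$, except with probability $ne^{-m/2}$. ∎

From now on we fix $A$ satisfying (E1) and (E2). The next lemma is deterministic, so its weights and subspace may depend on $A$.

**Lemma 4.5.** *Let $U$ be a subspace of dimension at most $s/2$, and suppose that $\mathrm{dist}(A_j,U)\le\rho_j$ for all $j$. Then every $v\in\mathbb R^n$ satisfies*
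$$\|v\|_\Sigma\le2\|Av\|+\frac4{\sqrt s}|v|_\rho .$$

*Proof.* We may assume $v\ne0$ and, by continuity, that every $\rho_j$ is positive. Apply Lemma A.1 to the vectors $A_j/\rho_j$. It gives a set $J$ of size at most $s$ and vectors $z_j$ such that $z_j-e_j$ is supported on $J$ and $\|Az_j\|\le2\rho_j$. Hence $v=v'+\sum_jv_jz_j$ with $v'$ supported on $J$.

Let $Z$ equal $|v|_\rho\,\mathrm{sign}(v_j)z_j/\rho_j$ with probability $\rho_j|v_j|/|v|_\rho$. Then $\mathbb EZ=\sum_jv_jz_j$ and $\|AZ\|\le2|v|_\rho$. Let $\tilde v$ be $v'$ plus the average of $s$ independent copies of $Z$. It is $2s$-sparse and has mean $v$. By Jensen's inequality and (E1),
$$\|v\|_\Sigma^2\le\mathbb E\|\tilde v\|_\Sigma^2\le4\,\mathbb E\|A\tilde v\|^2\le4\|Av\|^2+\frac{16}s|v|_\rho^2 .\qquad∎$$

### 4.2 Finding a certificate

In this subsection and the next, $h<n$.

**Lemma 4.6.** *Suppose that $d$ is $p$-admissible and $|B|\le p\le h$. Then $g=d_{B^c}$ extends to a 1-certificate.*

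*Proof.* Let $U=U_0+\mathrm{span}\,A_B$, which has dimension at most $2h$. The orthogonal projection $W$ onto $U$ satisfies (C1). Lemma 4.5 with $\rho=2\sqrt\alpha\,g$ gives
$$\|v\|_\Sigma\le2\|Av\|+8\sqrt{\alpha/s}\,|v|_g .$$
Insert this into (A2), with $T$ the support of $u$. For all $v$,
$$\sum_jg_ju_jv_j\le|v_T|_d\le2\sqrt{|u|}\,\|Av\|+\mu_{|u|}|v|_g .$$
The right side is the support function of the compact convex set
$$\{A^\top b+z:\ \|b\|\le2\sqrt{|u|},\ |z_j|\le\mu_{|u|}g_j\text{ for all }j\}.$$
So this set contains $(g_ju_j)_j$, which is (C2). ∎

**Lemma 4.7.** *Given $\bar d\in\mathbb R^n_{>0}$ and $B\subsetneq[n]$, in $\mathrm{poly}(n^\ell,m)$ operations one can find either a 2-certificate, or an index $i\notin B$ such that no 1-certificate satisfies*
$$g\le\bar d,\qquad g_B=0,\qquad g_i\ge\bar d_i/2.\tag{3}$$

*Proof.* For $j\in B$, impose on $(g,W,b)$ the linear equations $g_j=0$, $(I-W)A_j=0$, and $\langle b_u,A_j\rangle=0$ for all $u$. They are consistent, and every certificate with $g_B=0$ satisfies them.

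Let the vector $z$ list $W$, all the $b_u$, and, for $j\notin B$, the quantities
$$x_j=g_j/\bar d_j,\qquad(I-W)A_j/\bar d_j,\qquad\langle b_u,A_j\rangle/\bar d_j .$$
Then $z$ ranges over an affine space, and the data enter only through this space.

Take (C1) and (C2) with $c=1$, and divide the constraints for each column $j\notin B$ by $\bar d_j$. Add the constraints $0\le x_j\le1$ for $j\notin B$, and $x_i\ge1/2$. Let $f_i(z)$ be the largest violation of any of these constraints. It is convex and $O(\sqrt\alpha)$-Lipschitz. A 1-certificate satisfying (3) gives a point with no violation and with norm at most $\mathrm{poly}(n^\ell,m)$.

For each $i\notin B$, apply Lemma A.2 to $f_i$ with this radius and with $\epsilon=\mu_1/(8n)$. If the value found exceeds $\epsilon$, no such certificate exists, and we return $i$.

Otherwise, average the points found over all $i\notin B$. The average violates each certificate constraint by at most $\epsilon$. It also has $x_j\ge\frac1{2n}-\epsilon\ge\frac1{4n}$ for every $j\notin B$. Hence the right side of each of these constraints is at least $\epsilon$, and the average is a 2-certificate. ∎

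**Lemma 4.8.** FindCertificate *returns a 2-certificate after at most $1+\sum_j\log_2(6\sqrt{\Sigma_{jj}}/d_j)$ subroutine calls. If $d$ is $h$-admissible, the pooled variant does so after $O(nh\log(2\alpha h))$ calls.*

*Proof.* We first show that $\bar d\ge d$ throughout. Suppose that $d$ is $p$-admissible with $p\le h$, and that $v$ has $v_j=1$ and at most $p$ other nonzero entries. Then (A2) with $T=\{j\}$ gives $d_j\le\|v\|_\Sigma+d_j/31$. By (E1), $d_j\le3\|Av\|$. This justifies the initialization (take $p=0$) and step 3 (take $p=h$).

If step 2 returns $i$, Lemmas 4.6 and 4.7 imply $d_i<\bar d_i/2$. So halving also preserves $\bar d\ge d$. Initially $\bar d_j\le6\sqrt{\Sigma_{jj}}$, and the first bound follows.

For the pooled variant, call the period between two emptyings of $B$ a phase. It consists of $h+1$ calls. At its end $|B|>\dim U_0$, so some nonzero $v$ supported on $B$ has $Av\perp U_0$. Choose $j$ maximizing $d_j|v_j|$. By (E2),
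$$\|Av\|\le2\sqrt\alpha\,|v|_d\le2\sqrt\alpha\,(h+1)\,d_j|v_j| .$$
After step 3 we therefore have $\bar d_j/d_j\le Q:=6\sqrt\alpha(h+1)$.

Consider the potential
$$\Phi=\sum_i\log_2\min(\bar d_i/d_i,\ 2Q)\in[0,\ n\log_2(2Q)].$$
No term ever increases. The index $j$ above was halved during the phase and ends with ratio at most $Q$, so its term falls by at least 1. There are thus at most $n\log_2(2Q)$ complete phases. ∎

### 4.3 Bounding the error by the objective

Fix the 2-certificate $(g,W,b)$ that was returned. It depends only on $A$.

**Lemma 4.9.** *Some subspace $U$ of dimension at most $32h$ satisfies $\mathrm{dist}(A_j,U)\le8\sqrt\alpha\,g_j$ for all $j$. Consequently, for all $v$,*
$$\|v\|_\Sigma\le2\|Av\|+32\sqrt{\alpha/s}\,|v|_g\le2\|Av\|+\lambda|v|_g.\tag{4}$$

*Proof.* Since $\|W\|_F^2\le8h$, we can write $W=W_1+W_2$ with $\operatorname{rank}W_1\le32h$ and $\|W_2\|_{\rm op}\le1/2$. Then
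$$A_j=(I-W_2)^{-1}W_1A_j+(I-W_2)^{-1}(I-W)A_j .$$
Let $U$ be the range of $(I-W_2)^{-1}W_1$. The second term has norm at most $8\sqrt\alpha\,g_j$ by (C1). Now apply Lemma 4.5, and use $s\ge m/(256\Lambda)$. ∎

**Lemma 4.10.** *Let $\gamma=0$ in case (I) and $\gamma=32\sqrt{2k}$ in case (II). For all $v$ and all $V\subseteq[n]$ with $|V|\le2k$,*
$$|v_V|_g\le\frac{2k}\ell\Psi(Av)+\gamma\|Av\|+\frac14|v|_g.\tag{5}$$

*Proof.* For $1\le|T|\le\ell$, apply (C2) with $u$ equal to the signs of $v$ on $T$. This gives $|v_T|_g\le\Psi(Av)+2\mu_\ell|v|_g$. For any set $V'$, taking $T$ to index its $\ell$ largest terms (or all of them, if there are fewer) yields
$$|v_{V'}|_g\le\max(1,|V'|/\ell)\,\big(\Psi(Av)+2\mu_\ell|v|_g\big).\tag{6}$$

*Case (I).* We have $4k\mu_\ell/\ell=32k\sqrt{\alpha/(\ell s)}+4/31\le1/4$, so (6) gives (5).

*Case (II).* We claim that $E=\{j:g_j>16d_j\}$ has fewer than $2h$ elements. Suppose instead that $J\subseteq E$ has size $2h$. For $x$ supported on $J$, let $x/g$ have entries $x_j/g_j$ on $J$ and zero elsewhere.

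The vectors $x$ with $L(x/g)=0$ form a subspace of $\mathbb R^J$ of dimension at least $h$. Its orthogonal projector has a diagonal entry at least $1/2$. So the subspace contains a unit vector $x$ with $x_i\ge1/\sqrt2$ for some $i$. For this vector,
$$\|x/g\|_\Sigma^2=\sum_{j\in J}d_j^2x_j^2/g_j^2\le1/256,$$
and (E1) gives $\|A(x/g)\|\le1/8$. By (C2) with $u=e_i$,
$$x_i\le4\|A(x/g)\|+2\mu_1\|x\|_1\le\frac12+16\sqrt{\frac{2h}s}+\frac{2\sqrt{2h}}{31k}<0.7 .$$
This contradiction proves the claim.

Outside $E$, we use $D\preceq\Sigma$ and (4):
$$|v_{V\setminus E}|_g\le16\sqrt{2k}\,\|v\|_\Sigma\le\gamma\|Av\|+512\sqrt{2k/s}\,|v|_g .$$
Add (6) for $V'=V\cap E$. The coefficient of $\Psi(Av)$ is at most $2k/\ell$. The total coefficient of $|v|_g$ is at most
$$512\sqrt{2k/s}+16\sqrt{\ell/s}+\frac{32h}{\sqrt{\ell s}}+\frac4{31}\le\frac14 .\qquad∎$$

Define
$$\eta=\sqrt{32h/m}+4\tau,\qquad\theta=4\eta+2\lambda\gamma+\sqrt{128k\lambda\tau}.$$
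In both cases $1/m\le\theta^2=O((\sqrt\alpha\,k\Lambda+h)/m)$, and $\theta\le1/2$.

**Lemma 4.11.** *With probability at least $1-\delta/2$ over $\xi$, the following hold for all $v$ and all $R$ with $|R|\le k$:*
$$F_R(w^\star+v)-F_R(w^\star)\ge\tfrac14\big(\theta\|Av\|+\lambda|v|_g\big)-5\theta^2\sigma,\tag{7}$$
$$F_R(w^\star)\le3\sigma+\lambda|w^\star_{R^c}|_g.\tag{8}$$

*Proof.* The certificate and the subspace $U$ of Lemma 4.9 are independent of $\xi$. Apply Gaussian tail bounds, with a union bound over the $n$ columns and over $\mathcal S$. With probability at least $1-\delta/2$,
$$\frac\sigma2\le\|\xi\|\le2\sigma,\qquad\|P_U\xi\|\le\sigma\eta,\qquad|\langle\xi,P_{U^\perp}A_j\rangle|\le32\sigma\tau\sqrt\alpha\,g_j,\qquad\Psi(\xi)\le16\ell\sigma\tau .$$
These bounds give (8), because $64k\lambda\tau\le\theta^2\le1$.

For (7), write $a=\|Av\|$ and $N=|v|_g$. Splitting $Av$ along $U$ and $U^\perp$ gives $\langle\xi,Av\rangle\le\sigma(\eta a+\lambda N/16)$. If $\sigma>0$, then
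$$\|\xi-Av\|-\|\xi\|=\frac{a^2-2\langle\xi,Av\rangle}{\|\xi-Av\|+\|\xi\|}\ge\frac{a^2}{4\sigma+a}-4\eta a-\frac{\lambda N}4 .$$
By the AM–GM inequality,
$$\|\xi-Av\|-\|\xi\|\ge2\theta a-\theta^2(4\sigma+a)-4\eta a-\frac{\lambda N}4.\tag{9}$$
This also holds for $\sigma=0$, when the left side equals $a$.

Let $V=\operatorname{supp}(w^\star)\cup R$. By the triangle inequality and (5), the other two terms of $F_R$ increase by at least
$$\lambda(N-2|v_V|_g)+\frac{4k\lambda}\ell\big(\Psi(Av)-2\Psi(\xi)\big)\ge\frac{\lambda N}2-2\lambda\gamma a-128k\lambda\tau\sigma .$$
Adding (9), the total increase is at least $\theta(1-\theta)a+\lambda N/4-5\theta^2\sigma$. ∎

### 4.4 Completing the proofs

*Proof of Theorem 4.3.* If $h\ge n$, then (E1) covers every vector. For least squares, $A(\hat w-w^\star)$ is the projection of $\xi$ onto a subspace of dimension at most $h$, so (1) follows from Gaussian concentration. Now let $h<n$, and work on the events of Lemmas 4.4 and 4.11.

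**Error.** Put $\epsilon=1/(8km)$, $v^{(t)}=w^{(t)}-w^\star$ and $M_t=\lambda|w^\star_{R_t^c}|_g$. The sequence $M_t$ is nonincreasing. By (7) and (8),
$$\theta\|Av^{(t)}\|+\lambda|v^{(t)}|_g\le20\theta^2\sigma+4\epsilon(3\sigma+M_t).\tag{10}$$

We claim that $M_k\le13k\sigma$. If all $k$ selected indices lie in $S=\operatorname{supp}(w^\star)$, then $M_k=0$. Otherwise some round $t$ selects an index $i\notin S$. For every $j\in S\setminus R_t$, the choice of $i$ gives
$$g_j|w_j^\star|\le g_j|w_j^{(t)}|+g_j|v_j^{(t)}|\le g_i|v_i^{(t)}|+g_j|v_j^{(t)}|\le|v^{(t)}|_g .$$
Summing over $j$ and using (10), we get $M_t\le5k\sigma+\frac12(3\sigma+M_t)$. This proves the claim.

At $t=k$, the right side of (10) is therefore at most $20\theta^2\sigma+8\sigma/m\le28\theta^2\sigma$. By (4), $\|v^{(k)}\|_\Sigma\le56\theta\sigma$, which is (1).

**Running time.** Lemmas 4.7 and 4.8 bound the cost of the certificate. To minimize $F_R$, set
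$$z=\big(y-Aw,\ (\lambda g_jw_j)_{j\notin R}\big).$$
Then $z$ ranges over an affine space, and $F_R(w)=f(z)$ for a norm $f$ satisfying $\|z\|\le f(z)\le K\|z\|$ with $K=1+\sqrt n+16k\lambda$.

Let $z_0$ be the point of least Euclidean norm in this space. If $z_0=0$, it is optimal. Otherwise $\min f\ge\|z_0\|$, and a minimizer has norm at most $K\|z_0\|$. Lemma A.2, with accuracy $\epsilon\|z_0\|$, finds a $(1+\epsilon)$-approximate minimizer in $\lceil K^4/\epsilon^2\rceil$ steps. Each step costs $\mathrm{poly}(n^\ell,m)$ operations. ∎

*Proof of Theorems 1.3 and 1.4.* Theorem 1.3 follows from Lemma 4.2 and case (I). In Setting 1, $\Sigma$ is $(1,h)$-rescalable at every sparsity, so the pooled variant applies. Use case (II) if $h\le k$, and case (I) otherwise. ∎

## 5 Covariances with few outlier eigenvalues

In Setting 2 the small eigenvalues obstruct (A2). We deal with them by deleting a random set of covariates. The set is small enough to miss the support of $w^\star$, and large enough to break the near-dependencies on all but a few coordinates.

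**Lemma 5.1.** *In Setting 2, let $J$ contain each index independently with probability $\pi=1/(20k)$. With probability at least $9/10$, the set $J$ misses $\operatorname{supp}(w^\star)$ and the covariance of $X_{J^c}$ has $h$-admissible weights, with $\alpha=16\kappa$ and $h=801k\ell q$.*

*Proof.* Multiplying $\Sigma$ by a scalar only rescales the weights, so assume $\lambda_{q+1}=1$. The set $J$ meets the support with probability at most $1/20$.

Let $\mathcal V$ be the span of the $q$ lowest eigenvectors. For $j\in I\subseteq[n]$, let $\mathrm{lev}_j(I)$ be the $j$th diagonal entry of the orthogonal projector onto $\{x_I:x\in\mathcal V\}$. Then $\sum_{j\in I}\mathrm{lev}_j(I)\le q$, and $x_j^2\le\mathrm{lev}_j(I)\|x_I\|^2$ for all $x\in\mathcal V$. Conditioning on $J\setminus\{j\}$ for each $j$ gives
$$\mathbb E\sum_{j\notin J}\mathrm{lev}_j(J\cup\{j\})=\frac{1-\pi}\pi\,\mathbb E\sum_{j\in J}\mathrm{lev}_j(J)\le20kq .$$
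Let $E$ be the set of $j\notin J$ with $\mathrm{lev}_j(J\cup\{j\})>1/(\ell+1)$. By Markov's inequality, $|E|\le800k\ell q$ with probability at least $19/20$. Moreover,
$$x_j^2\le\|x_J\|^2/\ell\qquad\text{for all }x\in\mathcal V\text{ and }j\notin J\cup E.\tag{11}$$

Set $d_j=\sqrt{\lambda_1}/2$ on $E$, and $d_j=1/4$ on the other surviving coordinates.

For (A2), take $v$ with $v_J=0$ and write $v=x+z$ with $x\in\mathcal V$ and $z\perp\mathcal V$. Then $\|z\|\le\|v\|_\Sigma$ and $x_J=-z_J$. For $T\subseteq J^c$ with $|T|\le\ell$, inequality (11) gives
$$\|v_{T\setminus E}\|\le\|z_J\|+\|z\|\le2\|v\|_\Sigma .$$
Also $\sqrt{\lambda_1}\,\|v_{T\cap E}\|\le\|v\|_\Sigma$. By Cauchy–Schwarz, $|v_T|_d\le\sqrt{|T|}\,\|v\|_\Sigma$. This is (A2) for every $p$.

For (A1), let $H$ consist of $X_E$ and the components of $X$ along the $q$ top eigenvectors. Take $\Sigma'=\operatorname{Cov}(\mathbb E[X_{J^c}\mid H])$ and $\Sigma''=\operatorname{Cov}(X_{J^c}\mid H)$. The rank of $\Sigma'$ is at most $q+|E|\le h$. The diagonal of $\Sigma''$ vanishes on $E$ and is at most $\kappa=\alpha/16$ elsewhere. ∎

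*Proof of Theorem 1.5.* Draw an odd number $K=\Theta(\log(1/\delta))$ of independent sets $J$. Except with probability $\delta/3$, more than half of them satisfy Lemma 5.1.

For each set, run the pooled algorithm on the surviving covariates, using the first half of the samples and failure parameter $\delta/(3K)$. Extend its output by zeros. A run that fails or exceeds its operation bound outputs $0$. By Theorem 4.3, except with a further probability $\delta/3$, more than half of the outputs are within $\Sigma$-distance $\varepsilon$ of $w^\star$, where
$$\varepsilon^2=O\big(\sigma^2(\sqrt\kappa\,k\Lambda+k\ell q)/m\big).$$

The second half of the samples estimates all pairwise $\Sigma$-distances between outputs within a factor of 2, except with probability $\delta/3$. Return the output whose median estimated distance to the $K$ outputs is smallest.

For an accurate output this median is at most $4\varepsilon$. The returned vector is therefore within estimated distance $4\varepsilon$ of a majority of the outputs, and one of those is accurate. Its distance from $w^\star$ is at most $9\varepsilon$. ∎

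## 6 Hardness evidence along the tradeoff

### 6.1 The reduction

We recall the reduction of [KKMR24, Theorem 2.5] and check that its instances lie in Setting 1. Let $\beta=-1+1/(2r)$ and $Z\sim N(0,I+\beta ww^\top)$, and let $i$ lie in the support of $w$. Given $Z_{-i}$, the coordinate $Z_i$ is an $(r-1)$-sparse linear function plus Gaussian noise of variance
$$\sigma^2=\frac{1+\beta}{1+\beta(1-1/r)}\le\frac12 .$$

Let $D$ be diagonal, with entries $1+\beta$ on the support of $w_{-i}$ and $1$ elsewhere. Then $\operatorname{Cov}(Z_{-i})-D$ equals $|\beta|(I-w_{-i}w_{-i}^\top)$ on that support and vanishes elsewhere. It is positive semidefinite and has rank less than $r$.

Under $\mathbb Q$, no coordinate can be predicted from the others with mean squared error below 1. Suppose that an algorithm for Setting 1 attains error $\sigma^2/10$ with probability $1-o(1)$. Running it on each coordinate and validating on $O(\log n)$ fresh samples then distinguishes $\mathbb P$ from $\mathbb Q$.

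### 6.2 The low-degree bound

*Proof of Theorem 1.6.* For a prior on unit vectors and $\beta>-1$, [BKW20, Lemma 5.9] gives the following identity, written here as in [DKWB21, Section 3]:
$$\|\mathsf L^{\le\Delta}\|^2=\mathbb E\sum_{t=0}^{\lfloor\Delta/2\rfloor}\frac{(\beta\langle w,w'\rangle)^{2t}}{t!}\prod_{a=0}^{t-1}\Big(\frac m2+a\Big).$$
Here $w$ and $w'$ are independent draws from the prior.

Put $\bar m=\max(m,\Delta)$. The product is at most $\bar m^t$, and $1/t!\le\Delta^t/(2t)!$ because $2t\le\Delta$. Hence the sum is at most $\exp(\sqrt{\bar m\Delta}\,|\langle w,w'\rangle|)$.

Let $S$ and $S'$ be the two supports, so that $|\langle w,w'\rangle|\le|S\cap S'|/r$. Put $z=\exp(\sqrt{\bar m\Delta}/r)$. By hypothesis, $1\le z\le n/r^2$. For fixed $S$,
$$\mathbb E\,z^{|S\cap S'|}=\sum_{T\subseteq S}(z-1)^{|T|}\Pr[T\subseteq S']\le\Big(1+\frac{(z-1)r}n\Big)^r\le\exp(zr^2/n)\le3 .\qquad∎$$

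## A Technical lemmas

**Lemma A.1.** *Suppose that $a_1,\dots,a_n$ lie within distance 1 of a subspace of dimension $q$. Then they all lie within distance 2 of the span of at most $2q$ of them.*

*Proof.* If the vectors have rank at most $2q$, take a basis. Otherwise choose a set $J$ of $2q$ indices with the largest Gram determinant. Fix $j$ with $a_j\notin\mathrm{span}\,a_J$, and let $G$ be the Gram matrix of the $2q+1$ vectors indexed by $J\cup\{j\}$. It is invertible. By Cramer's rule and the choice of $J$, the largest diagonal entry of $G^{-1}$ is
$$(G^{-1})_{jj}=\mathrm{dist}(a_j,\mathrm{span}\,a_J)^{-2}.$$

By the Eckart–Young theorem, the $q+1$ smallest eigenvalues of $G$ sum to at most $2q+1$. Cauchy–Schwarz then gives $\operatorname{tr}G^{-1}\ge(q+1)^2/(2q+1)$. Hence $(G^{-1})_{jj}\ge(q+1)^2/(2q+1)^2\ge1/4$. ∎

The last lemma is the standard guarantee for projected subgradient descent. Its cost does not depend on the coefficients that define the affine space.

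**Lemma A.2.** *Let $\mathcal L$ be the image, under a given affine map, of the solution set of a given consistent linear system. Let $f$ be convex and $K$-Lipschitz, and let $\rho,\epsilon>0$. Using $T=\lceil(K\rho/\epsilon)^2\rceil$ subgradients, one can find $z\in\mathcal L$, and a preimage of it, such that*
$$f(z)\le f(z')+\epsilon\qquad\text{for all }z'\in\mathcal L\text{ with }\|z'\|\le\rho .$$
*The number of other operations is polynomial in $T$ and the dimensions.*

*Proof.* Gaussian elimination computes preimages and the orthogonal projection $P$ onto $\mathcal L$. Start from $z_0=P(0)$, so that $\|z_0-z'\|\le\rho$. Iterate $z_{t+1}=P(z_t-\epsilon\zeta_t/K^2)$, where $\zeta_t$ is a subgradient at $z_t$. Then
$$\|z_{t+1}-z'\|^2\le\|z_t-z'\|^2-\frac{2\epsilon}{K^2}\big(f(z_t)-f(z')\big)+\frac{\epsilon^2}{K^2}.$$
Sum over $t<T$. By convexity, the average $z$ of $z_0,\dots,z_{T-1}$ satisfies
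$$f(z)-f(z')\le \frac{K^2\rho^2}{2\epsilon T}+\frac\epsilon2\le\epsilon .\qquad∎$$
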